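# On the Duality Gap of Rayleigh-Fading Multi-Carrier MIMO Ad Hoc Networks with Partial Channel Knowledge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted sum-rate maximization in multi-carrier MIMO (MC-MIMO) networks is non-convex. Under Rayleigh fading and average power constraints, it nevertheless has a zero duality gap if all transmitters share the channel state. In this paper, we remove the assumption of a shared state. We allow any class of policies that contains the constant policies and is closed under gain control and power clipping. This covers local, noisy, and finite-rate channel knowledge. Fix a network and a compact box of positive power budgets, and let $\varepsilon$ be the largest rate loss over this box relative to full knowledge. As $\varepsilon\to0$, we show that the duality gap is *exactly zero* for every number $M$ of subcarriers, except on a set of budgets of volume $O(\varepsilon\log(1/\varepsilon))$. On that set, the gap is $O(\varepsilon^2\log^2(1/\varepsilon)/M^2)$. Both bounds are tight over these classes, including the logarithms. With full knowledge, we show that the perturbation function is real analytic and strictly concave for every $M$.

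**Categories and Subject Descriptors:** C.2.1 [Network Architecture and Design]: Wireless communications; G.1.6 [Optimization]: Stochastic programming

**General Terms:** Performance, Theory

**Keywords:** Ad Hoc Networks, MIMO, Duality Gap, Partial Channel Knowledge

## 1. INTRODUCTION

The capacity of an MC-MIMO ad hoc network depends on how its links spread their power over subcarriers and antennas. The basic design problem, maximizing the weighted sum of rates (MWSR), is large and non-convex. Pricing the power constraints splits it into one subproblem per subcarrier, but this approach is exact only if the duality gap vanishes.

The main theorem of Liu, Hou, Shi, and Sherali [1, Theorem 2] states that the perturbation function of MWSR is concave, so that the gap is zero, when the number $M$ of subcarriers is sufficiently large. Their argument divides a subcarrier into subbands, and thus treats the spectrum as a continuum. If the covariances adapt to a continuously distributed channel state that all transmitters know, Lyapunov's convexity theorem gives the conclusion for every $M$, as shown by Ribeiro and Giannakis [2].

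Transmitters in an ad hoc network seldom have the same channel state information (CSI). Extending the theorem to them raises three difficulties:

- **No Common State:** Lyapunov's theorem mixes two policies by switching between them on a set of channel states. Transmitters with different observations cannot agree on when to switch.
- **Finitely Many Subcarriers:** Mixing across subcarriers leaves a rounding error. Estimates of Shapley–Folkman type [5, 6, 7] bound this error but do not remove it.
- **Unknown Optimal Policies:** With partial CSI, each subproblem is a non-convex team decision problem whose solutions are not explicit and need not be unique.

The goal of this paper is to recover an exact zero duality gap despite these difficulties.

### 1.1 Summary of Main Results

We assume Rayleigh fading, average power constraints, and a *scalable* policy class (Definition 1). Budgets per subcarrier range over a fixed compact box $\mathcal P\subset(0,\infty)^K$, where $K$ is the number of links. Let $\varepsilon(\mathbf P)$ be the rate lost to partial CSI at budget $\mathbf P$, as defined in (4), and let
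$$\omega(\varepsilon)=\varepsilon\log(e+1/\varepsilon),\qquad\omega(0)=0 .$$
Constants depend on the network and on $\mathcal P$, but not on the policy class or on $M$.

- With full CSI, the perturbation function is real analytic with a negative definite Hessian for every $M$ (Theorem 1).
- With partial CSI and $\varepsilon(\mathbf P)\le\varepsilon$ on $\mathcal P$, the gap is exactly zero for all $M\ge1$ outside one set of budgets of volume $O(\omega(\varepsilon))$ (Theorem 2). This is our main result. It is informative when $\varepsilon$ is small.
- At every budget in $\mathcal P$, the gap is $O(\omega(\varepsilon(\mathbf P))^2/M^2)$ (Theorem 3). It is thus nearly quadratic in the rate loss.
- Over the family of scalable classes, neither bound can be improved by more than a constant factor (Theorem 4).

For instance, if each transmitter has its own channel estimate with error variance $\sigma^2$, the exceptional set has volume $O(\sigma\log(1/\sigma))$ as $\sigma\to0$ (Corollary 1). No common randomness is used.

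### 1.2 Paper Organization

Section 2 gives the model. Section 3 treats full CSI, and Section 4 proves the results for partial CSI. Section 5 establishes tightness and works out two examples. Section 6 discusses related work, and Section 7 concludes.

## 2. NETWORK MODEL AND PROBLEM FORMULATION

Logarithms are natural and $\|\cdot\|$ is the Euclidean or Frobenius norm. There are $K$ links with $N$ antennas per node. The state of a subcarrier is $\mathbf x=(\mathbf x_1,\dots,\mathbf x_K)$, where the $\mathbf x_k\in\mathbb C^n$ have i.i.d. $\mathcal{CN}(0,1)$ entries. The first $KN^2$ entries of $\mathbf x_k$ form the channel matrices $\mathbf H_{k1},\dots,\mathbf H_{kK}$ out of transmitter $k$. Any further entries model estimation noise. We write $\mathbf H$ for the collection of channel matrices. All subcarriers have this law, and they may be dependent.

For covariances $\mathbf Q=(\mathbf Q_1,\dots,\mathbf Q_K)$, $\mathbf Q_k\succeq0$, the weighted sum rate is
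$$f(\mathbf x,\mathbf Q)=\sum_kw_k\log\frac{\det\big(\mathbf I+\sum_i\rho_{ik}\mathbf H_{ik}\mathbf Q_i\mathbf H_{ik}^\dagger\big)}{\det\big(\mathbf I+\sum_{i\ne k}\rho_{ik}\mathbf H_{ik}\mathbf Q_i\mathbf H_{ik}^\dagger\big)},\tag{1}$$
where $w_k>0$, $\rho_{kk}>0$, and $\rho_{ik}\ge0$. A *policy* is a measurable map $q:\mathbf x\mapsto\mathbf Q$. Its powers are $p_k(q)=\mathbb E\operatorname{Tr}q_k(\mathbf x)$, and its rate is $R(q)=\mathbb Ef(\mathbf x,q(\mathbf x))$.

**Definition 1.** A class $\Pi$ of policies is *scalable* if it contains all constant policies and is closed under the following operations, for all $\mathbf a,\mathbf b,\mathbf c\in(0,\infty)^K$:

- *gain control*, which replaces each $q_k(\mathbf x)$ by $a_kq_k(b_1\mathbf x_1,\dots,b_K\mathbf x_K)$;
- *clipping*, which replaces each nonzero $q_k(\mathbf x)$ by $\min\{1,c_k/\operatorname{Tr}q_k(\mathbf x)\}\,q_k(\mathbf x)$.

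The following classes are scalable.

- **Full CSI:** all policies.
- **Local or Noisy CSI:** transmitter $k$ observes some entries of $\mathbf H$, exactly or with additive Gaussian errors, and $q_k$ is any function of its observations. The errors on channels out of transmitter $i$ are stored in $\mathbf x_i$, so gain control only multiplies each observation by a known constant.
- **Finite-Rate Feedback:** all policies that take at most $2^B$ values. Both the quantizer and the codebook are optimized.

Each subcarrier uses a policy from $\Pi$. For budgets $\mathbf P>\mathbf 0$, the perturbation function of MWSR is
$$\nu_M(\mathbf P)=\sup\Big\{\frac1M\sum_{m=1}^MR(q^{(m)}):\ q^{(m)}\in\Pi,\ \frac1M\sum_{m=1}^M\mathbf p(q^{(m)})\le\mathbf P\Big\}.\tag{2}$$
We measure rate and power per subcarrier, so that increasing $M$ refines a fixed band at a fixed SNR. For a given $M$, this is only a rescaling of the formulation in [1].

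For policies of finite power, let $L(q,\mathbf u)=R(q)-\mathbf u\cdot\mathbf p(q)$. The subproblem value and the dual value are
$$G(\mathbf u)=\sup_{q\in\Pi}L(q,\mathbf u),\qquad d(\mathbf P)=\inf_{\mathbf u\ge\mathbf 0}\{G(\mathbf u)+\mathbf u\cdot\mathbf P\}.\tag{3}$$
The function $d$ is concave, does not depend on $M$, and satisfies $d\ge\nu_M$. The *duality gap* is $d(\mathbf P)-\nu_M(\mathbf P)$.

A superscript $\circ$ refers to full CSI. The *rate loss* of $\Pi$ is
$$\varepsilon(\mathbf P)=d^\circ(\mathbf P)-d(\mathbf P)\ge0.\tag{4}$$
By weak duality and Theorem 1 below, $\varepsilon(\mathbf P)\le\nu_M^\circ(\mathbf P)-\nu_M(\mathbf P)$. Thus any feasible design that comes close to the full-CSI optimum certifies a small $\varepsilon(\mathbf P)$.

From now on, $\Pi$ is scalable and $\mathcal P\subset(0,\infty)^K$ is a compact box with nonempty interior. The letters $C,c$ denote positive constants that depend only on $K,N,n,\rho,w$, and $\mathcal P$. We put $W=N\sum_kw_k$. The function $\omega$ is increasing, and $\omega(a\varepsilon)\le a\,\omega(\varepsilon)$ for $a\ge1$.

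We use three standard facts about a finite convex function $g$ on an open convex set.

- **(F1)** It is locally Lipschitz and has a second-order Taylor expansion almost everywhere (Alexandrov's theorem [15]).
- **(F2)** The set $\partial g(\mathbf u)$ is the convex hull of the limits of $\nabla g(\mathbf u^i)$ over differentiability points $\mathbf u^i\to\mathbf u$ [16, Theorem 25.6].
- **(F3)** If $E$ is a Borel set of differentiability points, then $\nabla g(E)$ is measurable and $\operatorname{vol}\nabla g(E)\ge\int_E\det\nabla^2g$ [17, Section 4].

## 3. PERTURBATION FUNCTION UNDER FULL CSI

In this section, we first develop tools that apply to every scalable class. We then use them to describe the full-CSI problem, which is the reference point for Section 4.

### 3.1 Scaling the Powers

Write $e^{\mathbf s}\mathbf Q=(e^{s_k}\mathbf Q_k)_k$ and $\ell_{\mathbf u}(\mathbf x,\mathbf Q)=f(\mathbf x,\mathbf Q)-\sum_ku_k\operatorname{Tr}\mathbf Q_k$.

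**LEMMA 1.** *Let $\mathbf u>\mathbf 0$.*

*(a) The function $\mathbf s\mapsto f(\mathbf x,e^{\mathbf s}\mathbf Q)$ has gradient norm and Hessian operator norm at most $2W$.*

*(b) Clipping at the levels $c_k=w_kN/u_k$ does not decrease $\ell_{\mathbf u}$.*

*(c) If $q\in\Pi$, $L(q,\mathbf u)\ge G(\mathbf u)-\xi$, and $\|\mathbf s\|_\infty\le1$, then*
$$L(e^{\mathbf s}q,\mathbf u)\ge G(\mathbf u)-2\xi-2\big(W+\mathbf u\cdot\mathbf p(q)\big)\|\mathbf s\|^2 .$$

PROOF. Each determinant in (1) has the form $\det\boldsymbol\Sigma$, where $\boldsymbol\Sigma=\mathbf I+\sum_ie^{s_i}\mathbf A_i$ and $\mathbf A_i\succeq0$. Put $\mathbf T_i=e^{s_i}\boldsymbol\Sigma^{-1/2}\mathbf A_i\boldsymbol\Sigma^{-1/2}$, so that $\sum_i\mathbf T_i\preceq\mathbf I$. The first two derivatives of $\log\det\boldsymbol\Sigma$ in a direction $\mathbf v$ are
$$\operatorname{Tr}\sum_iv_i\mathbf T_i\qquad\text{and}\qquad\operatorname{Tr}\sum_iv_i^2\mathbf T_i-\operatorname{Tr}\Big(\sum_iv_i\mathbf T_i\Big)^2 .$$
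Their absolute values are at most $N\|\mathbf v\|$ and $N\|\mathbf v\|^2$. This gives (a).

The derivative of link $k$'s own rate in $s_k$ is at most $N$. Every other rate can be written as $\log\det(\mathbf I+\mathbf S^{1/2}\mathbf J^{-1}\mathbf S^{1/2})$, where the noise-plus-interference covariance $\mathbf J$ is nondecreasing in $s_k$. Hence
$$\partial_{s_k}\ell_{\mathbf u}(\mathbf x,e^{\mathbf s}\mathbf Q)\le w_kN-u_ke^{s_k}\operatorname{Tr}\mathbf Q_k,$$
which gives (b).

Finally, (a) and the inequality $e^t+e^{-t}-2\le2t^2$ for $|t|\le1$ give
$$L(e^{\mathbf s}q,\mathbf u)+L(e^{-\mathbf s}q,\mathbf u)\ge2L(q,\mathbf u)-2\big(W+\mathbf u\cdot\mathbf p(q)\big)\|\mathbf s\|^2 .$$
Since $L(e^{-\mathbf s}q,\mathbf u)\le G(\mathbf u)$, (c) follows. □

### 3.2 Moving the Prices into the Fading Law

Let $\ell=\ell_{\mathbf 1}$ and $\mathcal Q=\{\mathbf Q:\operatorname{Tr}\mathbf Q_k\le w_kN\ \forall k\}$. Define $\varphi(\mathbf x)=\max_{\mathbf Q}\ell(\mathbf x,\mathbf Q)$. By Lemma 1(b), the maximum is attained in the compact set $\mathcal Q$. Thus $\varphi$ is continuous and $0\le\varphi\le C\log(2+\|\mathbf x\|^2)$.

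For $\mathbf u>\mathbf 0$, substitute $\mathbf y_k=\mathbf x_k/\sqrt{u_k}$ and $\mathbf Q_k'=u_k\mathbf Q_k$. Then $\ell_{\mathbf u}(\mathbf x,\mathbf Q)=\ell(\mathbf y,\mathbf Q')$, and $\mathbf y$ has density
$$\gamma_{\mathbf u}(\mathbf y)=\prod_k(u_k/\pi)^ne^{-u_k\|\mathbf y_k\|^2}.$$
Let $\mathbb E_{\mathbf u}$ denote expectation under this density. Closure under gain control means that the substitution maps $\Pi$ onto itself. Writing $\Pi_{\mathcal Q}$ for the policies in $\Pi$ with values in $\mathcal Q$, we obtain from Lemma 1(b) that
$$G(\mathbf u)=\sup_{q\in\Pi_{\mathcal Q}}\mathbb E_{\mathbf u}\,\ell(\mathbf y,q(\mathbf y)),\qquad G^\circ(\mathbf u)=\mathbb E_{\mathbf u}\,\varphi(\mathbf y).\tag{5}$$
The prices now appear only in a smooth density. In particular, $G$ is finite and convex on $(0,\infty)^K$, and $0\le G\le G^\circ$.

**LEMMA 2.** *(a) There is a compact box $\mathcal U\subset(0,\infty)^K$, independent of $\Pi$, such that for every $\mathbf P\in\mathcal P$ the infimum in (3) is attained and all minimizers lie in the interior of $\mathcal U$.*

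*(b) If $G$ is differentiable at $\mathbf u>\mathbf 0$, there are $q^i\in\Pi$ with $L(q^i,\mathbf u)\to G(\mathbf u)$ and $\mathbf p(q^i)\to-\nabla G(\mathbf u)$. If moreover $\mathbf P=-\nabla G(\mathbf u)>\mathbf 0$, then $\nu_M(\mathbf P)=d(\mathbf P)$ for every $M$.*

PROOF. (a) The constant policy that gives link $k$ the covariance $a\mathbf I$ and silences the other links shows that
$$G(\mathbf u)\ge w_k\mathbb E\log\det(\mathbf I+a\rho_{kk}\mathbf H_{kk}\mathbf H_{kk}^\dagger)-aNu_k .$$
Hence $G=\infty$ when $u_k=0$. Taking $a=1/u_k$ shows that $G\to\infty$ as $u_k\to0$, uniformly in $\Pi$ and in the other prices. The dual objective is also at least $\mathbf u\cdot\mathbf P$, and its value at $\mathbf 1$ is at most $G^\circ(\mathbf 1)+\mathbf 1\cdot\mathbf P$. These bounds confine the minimization to a fixed compact subset of the open orthant.

(b) Take a maximizing sequence and clip it as in Lemma 1(b). Its powers are bounded, so we may assume $\mathbf p(q^i)\to\mathbf p$. Passing to the limit in $G(\mathbf v)\ge L(q^i,\mathbf v)$ gives $G(\mathbf v)\ge G(\mathbf u)-(\mathbf v-\mathbf u)\cdot\mathbf p$ for all $\mathbf v$. Thus $\mathbf p=-\nabla G(\mathbf u)$.

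If $\mathbf p=\mathbf P>\mathbf 0$, scale $q^i$ by factors tending to one so that its power is exactly $\mathbf P$, and use it on every subcarrier. By Lemma 1(a), the rates tend to $G(\mathbf u)+\mathbf u\cdot\mathbf P\ge d(\mathbf P)$. □

The function $\varphi$ depends only on the channel matrices, so we also write it as $\varphi(\mathbf H)$.

**LEMMA 3.** *The function $\varphi$ is Lipschitz, and $\varphi+C\|\mathbf H\|^2$ is convex. Wherever $\varphi$ is differentiable, the maximizer $q^\circ(\mathbf H)$ of $\ell$ is unique and is a fixed bilinear function of $\mathbf H$ and $\nabla\varphi(\mathbf H)$.*

PROOF. The first two derivatives of $\mathbf V\mapsto\log\det(\mathbf I+\mathbf V\mathbf V^\dagger)$ are uniformly bounded, because $(\mathbf I+\mathbf V\mathbf V^\dagger)^{-1/2}$ and $(\mathbf I+\mathbf V\mathbf V^\dagger)^{-1/2}\mathbf V$ are contractions. Each log-determinant in (1) has this form, with blocks $\sqrt{\rho_{ik}}\mathbf H_{ik}\mathbf Q_i^{1/2}$. Thus the first two derivatives of $\ell$ in $\mathbf H$ are bounded uniformly over $\mathbf Q\in\mathcal Q$. Maximizing over $\mathbf Q$ gives the first claim.

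Let $\mathbf Q$ be a maximizer and let $\mathbf S$ be Hermitian. Obtain $\mathbf H(t)$ by replacing $\mathbf H_{kj}$ with $\mathbf H_{kj}e^{t\mathbf S}$ for all $j$. Replacing $\mathbf Q_k$ with $e^{-t\mathbf S}\mathbf Q_ke^{-t\mathbf S}$ at the same time leaves $f$ unchanged. Therefore
$$\varphi(\mathbf H(t))\ge\varphi(\mathbf H)+\operatorname{Tr}\mathbf Q_k-\operatorname{Tr}(e^{-2t\mathbf S}\mathbf Q_k),$$
with equality at $t=0$. Differentiating gives $2\operatorname{Tr}(\mathbf S\mathbf Q_k)=\langle\nabla\varphi(\mathbf H),\mathbf H'(0)\rangle$. As $\mathbf S$ is arbitrary, this determines $\mathbf Q_k$. □

### 3.3 Analyticity and Strict Concavity

**THEOREM 1.** *The function $G^\circ$ is real analytic on $(0,\infty)^K$ with a positive definite Hessian, and $\mathbf p^\circ=-\nabla G^\circ$ is an analytic diffeomorphism of $(0,\infty)^K$ onto itself. For every $M\ge1$, the perturbation function $\nu_M^\circ$ equals $d^\circ$ and is real analytic with a negative definite Hessian.*

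PROOF. By (5), $G^\circ$ is a monomial times a Laplace transform that converges whenever all $\operatorname{Re}u_k>0$. It is therefore analytic. The policy $q_k(\mathbf x)=q_k^\circ(\mathbf y)/u_k$ attains $G^\circ(\mathbf u)$. Its power $\mathbf p$ equals $\mathbf p^\circ(\mathbf u)$ and satisfies $\mathbf u\cdot\mathbf p\le W$.

We claim that $p_k>0$. The maximum of $\ell$ subject to $\mathbf Q_k=0$ does not involve $\mathbf H_{kk}$, while $\varphi\to\infty$ as $\|\mathbf H_{kk}\|\to\infty$. So link $k$ is active when $\mathbf H_{kk}$ is large and the other matrices are bounded. This event has positive probability.

For small $\mathbf v$, apply Lemma 1(c) with $\xi=0$ and $s_k=-v_kp_k/(8W)$. This gives
$$\begin{aligned}G^\circ(\mathbf u+\mathbf v)&\ge G^\circ(\mathbf u)-4W\|\mathbf s\|^2-\sum_kv_kp_ke^{s_k}\\&=G^\circ(\mathbf u)-\mathbf v\cdot\mathbf p+\frac1{16W}\sum_kv_k^2p_k^2+O(\|\mathbf v\|^3).\end{aligned}$$
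Hence $\nabla^2G^\circ\succ0$, and $\mathbf p^\circ$ is injective. It is surjective by Lemma 2(a), since every positive budget lies in some box. Its inverse $\mathbf u^\circ$ is analytic by the inverse function theorem.

Lemma 2(b) now gives $\nu_M^\circ=d^\circ$. Finally, $\nabla d^\circ=\mathbf u^\circ$, so $\nabla^2d^\circ(\mathbf P)=-[\nabla^2G^\circ(\mathbf u^\circ(\mathbf P))]^{-1}\prec0$. □

## 4. ZERO DUALITY GAP UNDER PARTIAL CSI

### 4.1 Main Idea

By Lemma 2(b), a duality gap can arise only from a kink of $G$. Since $G^\circ$ is smooth, all kinks come from the difference $D=G^\circ-G$. By (5),
$$D(\mathbf u)=\inf_{q\in\Pi_{\mathcal Q}}\mathbb E_{\mathbf u}\Delta_q,\qquad\Delta_q=\varphi-\ell(\cdot,q(\cdot)),\qquad0\le\Delta_q\le\varphi+W.\tag{6}$$
The losses $\Delta_q$ are nonnegative and do not depend on $\mathbf u$. Differentiating in $\mathbf u$ only multiplies them by factors with exponential tails. So when $D$ is small, its slope is nearly as small, and its kinks can account for only a small volume of budgets.

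The function $D$ is tied to the rate loss as follows. If $\hat{\mathbf u}$ minimizes (3) at $\mathbf P$, then evaluating each dual objective at the minimizer of the other gives
$$D(\mathbf u^\circ(\mathbf P))\le\varepsilon(\mathbf P)\le D(\hat{\mathbf u}).\tag{7}$$

### 4.2 Regularity of the Loss

**LEMMA 4.** *Let $\mathbf u\in\mathcal U$.*

*(a) If $D$ is differentiable at $\mathbf u$, then $\|\nabla D(\mathbf u)\|\le C\omega(D(\mathbf u))$.*

*(b) Suppose that $D$ has a second-order expansion at $\mathbf u$ and that $D(\mathbf u)\le\varepsilon$ for some $\varepsilon>0$. Put $\Lambda=\log(e+1/\varepsilon)$. Then there is a matrix $\boldsymbol\Gamma\succeq0$ with $\nabla^2D(\mathbf u)\preceq\boldsymbol\Gamma$ and*
$$\operatorname{Tr}\boldsymbol\Gamma\le C\omega(\varepsilon)-C_1\Lambda\sum_k\partial_kD(\mathbf u),$$
*where $C_1>0$ depends only on $\mathcal U$.*

*(c) For every $\eta>0$ there is $\eta'>0$, independent of $\Pi$, such that $\min_{\mathcal U}D\le\eta'$ implies $\max_{\mathcal U}D\le\eta$.*

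PROOF. Take a minimizing sequence $q^i$ in (6) at $\mathbf u$. The functions $\Delta_{q^i}/(\varphi+W)$ take values in $[0,1]$, so a subsequence converges weak-$*$ in $L^\infty$. Since $(\varphi+W)\gamma_{\mathbf v}$ is integrable for each $\mathbf v>\mathbf 0$, we obtain a function $0\le\Delta\le\varphi+W$ such that
$$F(\mathbf v):=\mathbb E_{\mathbf v}\Delta\ge D(\mathbf v)\ \text{ for all }\mathbf v>\mathbf 0,\qquad F(\mathbf u)=D(\mathbf u).$$
The function $F$ is smooth and touches $D$ from above. Thus $\nabla D(\mathbf u)=\nabla F(\mathbf u)$ in (a) and (b), and $\nabla^2D(\mathbf u)\preceq\nabla^2F(\mathbf u)$ in (b).

Put $r_k=\|\mathbf y_k\|^2$ and $z_k=n/u_k-r_k$. Differentiating $\gamma_{\mathbf u}$ gives
$$\partial_kF(\mathbf u)=\frac{nD(\mathbf u)}{u_k}-\mathbb E_{\mathbf u}[r_k\Delta],\qquad\nabla^2F(\mathbf u)\preceq\boldsymbol\Gamma:=\mathbb E_{\mathbf u}[\mathbf z\mathbf z^T\Delta].\tag{8}$$

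Let $\varepsilon>0$ with $D(\mathbf u)\le\varepsilon$. The variable $u_kr_k$ has the Gamma$(n,1)$ law, so
$$\Pr(u_kr_k>4\Lambda)\le2^ne^{-2\Lambda}\le2^n\varepsilon^2 .$$
By Cauchy–Schwarz and $\Delta\le\varphi+W$, this event contributes at most $C\varepsilon$ to each of $\mathbb E_{\mathbf u}[r_k\Delta]$ and $\mathbb E_{\mathbf u}[r_k^2\Delta]$. Outside this event, $r_k\le C_1\Lambda$ with $C_1=4/\min_{\mathbf v\in\mathcal U,\,j}v_j$. Therefore
$$\mathbb E_{\mathbf u}[r_k\Delta]\le C\omega(\varepsilon),\qquad\mathbb E_{\mathbf u}[r_k^2\Delta]\le C_1\Lambda\,\mathbb E_{\mathbf u}[r_k\Delta]+C\varepsilon.\tag{9}$$

Part (a) follows from (8) and the first bound in (9), on letting $\varepsilon\downarrow D(\mathbf u)$. For (b), use $z_k^2\le r_k^2+n^2/u_k^2$ and the second bound in (9), and then substitute $\mathbb E_{\mathbf u}[r_k\Delta]=nD(\mathbf u)/u_k-\partial_kD(\mathbf u)$.

For (c), let $A_t$ bound $\gamma_{\mathbf v}/\gamma_{\mathbf u}$ on $\{\|\mathbf y\|\le t\}$ for all $\mathbf u,\mathbf v\in\mathcal U$. Then
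$$D(\mathbf v)\le F(\mathbf v)\le A_tD(\mathbf u)+\mathbb E_{\mathbf v}\big[(\varphi+W)\mathbb 1\{\|\mathbf y\|>t\}\big].$$
Choose $t$ so that the last term is at most $\eta/2$ throughout $\mathcal U$, and take $\eta'=\eta/(2A_t)$. □

### 4.3 Exact Duality Outside a Small Set

We now prove our main result. A kink of $G$ produces no curvature in the almost-everywhere sense. We show that the curvature at the remaining points already accounts for nearly all budgets.

**THEOREM 2.** *Let $\Pi$ be scalable, and let $\varepsilon>0$ satisfy $\varepsilon(\mathbf P)\le\varepsilon$ on $\mathcal P$. There is a measurable set $\mathcal X\subseteq\mathcal P$ with*
$$\operatorname{vol}\mathcal X\le C\,\varepsilon\log(e+1/\varepsilon)$$
*such that $\nu_M(\mathbf P)=d(\mathbf P)$ for every $\mathbf P\in\mathcal P\setminus\mathcal X$ and every $M\ge1$.*

PROOF. We may assume $\omega(\varepsilon)\le1$, since otherwise $\mathcal X=\mathcal P$ suffices. Let $U=\mathbf u^\circ(\mathcal P)\subset\mathcal U$. By (7), $0\le D\le\varepsilon$ on $U$. Let $E$ be the set of points of $U$ at which $G$ is differentiable, and put
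$$\mathcal Z=-\nabla G(E),\qquad\mathcal X=\mathcal P\setminus\mathcal Z .$$
By Lemma 2(b), the gap vanishes on $\mathcal P\setminus\mathcal X$ for every $M$. It remains to bound the volume of $\mathcal X$.

For $\mathbf u\in E$, we have $-\nabla G(\mathbf u)=\mathbf p^\circ(\mathbf u)+\nabla D(\mathbf u)$. By Lemma 4(a), $\mathcal Z$ lies within distance $C\omega(\varepsilon)$ of the box $\mathcal P$. Hence
$$\operatorname{vol}(\mathcal Z\setminus\mathcal P)\le C\omega(\varepsilon).\tag{10}$$

Next, we bound $\operatorname{vol}\mathcal Z$ from below. Let $\mathbf A=\nabla^2G^\circ(\mathbf u)$. By (F1) and Lemma 4(b), at almost every $\mathbf u\in U$ we have both $\nabla^2G\succeq0$ and $\nabla^2G\succeq\mathbf A-\boldsymbol\Gamma$. These imply
$$\det\nabla^2G\ge\det\mathbf A\,\big(1-\operatorname{Tr}(\mathbf A^{-1}\boldsymbol\Gamma)\big).$$
Indeed, the inequality is trivial if the trace is at least one. Otherwise, the eigenvalues $\beta_i$ of $\mathbf A^{-1/2}\boldsymbol\Gamma\mathbf A^{-1/2}$ lie in $[0,1)$, and $\prod_i(1-\beta_i)\ge1-\sum_i\beta_i$.

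By Theorem 1, $\mathbf A$ and $\mathbf A^{-1}$ are bounded on $\mathcal U$. Thus, for a constant $C_2>0$,
$$\det\nabla^2G\ge\det\nabla^2G^\circ-C\omega(\varepsilon)+C_2\Lambda\sum_k\partial_kD\qquad\text{a.e. on }U.\tag{11}$$
The first term on the right integrates to $\operatorname{vol}\mathcal P$, by the change of variables $\mathbf p^\circ$. For the last term, note that $D$ is Lipschitz on $U$ and that $U$ is a diffeomorphic image of a box, independent of $\Pi$. The divergence theorem gives
$$\Big|\int_U\partial_kD\Big|\le\operatorname{area}(\partial U)\max_{\partial U}D\le C\varepsilon .$$
Integrating (11) and applying (F3), we obtain $\operatorname{vol}\mathcal Z\ge\operatorname{vol}\mathcal P-C\omega(\varepsilon)$. Together with (10), this yields
$$\operatorname{vol}\mathcal X=\operatorname{vol}\mathcal P-\operatorname{vol}\mathcal Z+\operatorname{vol}(\mathcal Z\setminus\mathcal P)\le C\omega(\varepsilon).\qquad\square$$

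### 4.4 The Gap at the Remaining Budgets

The next theorem covers every budget, and it needs the rate loss only at that budget.

**THEOREM 3.** *For every scalable $\Pi$, every $\mathbf P\in\mathcal P$, and every $M\ge1$,*
$$0\le d(\mathbf P)-\nu_M(\mathbf P)\le C\Big(\frac{\omega(\varepsilon(\mathbf P))}{M}\Big)^2 .$$

PROOF. Write $\varepsilon=\varepsilon(\mathbf P)$. Let $\hat{\mathbf u}$ minimize (3), and put $\eta=D(\hat{\mathbf u})$. By Lemma 2(a), $\mathbf P\in-\partial G(\hat{\mathbf u})$. By (F2) and Carathéodory's theorem, $\mathbf P$ is a convex combination $\sum_{j=0}^K\alpha_j\mathbf p^j$, where each $\mathbf p^j$ is a limit of $-\nabla G$ along a sequence tending to $\hat{\mathbf u}$. Lemma 4(a) and the continuity of $D$ give
$$\|\mathbf p^j-\mathbf p^\circ(\hat{\mathbf u})\|\le C\omega(\eta),\qquad\|\mathbf P-\mathbf p^\circ(\hat{\mathbf u})\|\le C\omega(\eta).\tag{12}$$

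We first show that $\eta\le C\varepsilon$. The function $\Theta(\mathbf u)=G^\circ(\mathbf u)+\mathbf u\cdot\mathbf P$ is strongly convex on $\mathcal U$, with minimum $d^\circ(\mathbf P)$. Since $d(\mathbf P)=\Theta(\hat{\mathbf u})-\eta$, we have
$$\eta=\varepsilon+\Theta(\hat{\mathbf u})-d^\circ(\mathbf P)\le\varepsilon+C\|\nabla\Theta(\hat{\mathbf u})\|^2\le\varepsilon+C\omega(\eta)^2 .$$
There is a constant $\eta_0>0$ such that the last term is at most $\eta/2$ whenever $\eta\le\eta_0$. By (7) and Lemma 4(c), there is a constant $\varepsilon_0>0$ such that $\varepsilon\le\varepsilon_0$ implies $\eta\le\eta_0$, and hence $\eta\le2\varepsilon$. If $\varepsilon>\varepsilon_0$, then $\eta\le\max_{\mathcal U}G^\circ\le C\varepsilon$. In both cases, (12) gives $\|\mathbf p^j-\mathbf P\|\le C\omega(\varepsilon)$.

Choose integers $m_j\ge0$ that sum to $M$ and satisfy $|m_j-M\alpha_j|\le1$. Put $\bar{\mathbf p}=\sum_jm_j\mathbf p^j/M$. Then
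$$\|\bar{\mathbf p}-\mathbf P\|=\Big\|\sum_j\Big(\frac{m_j}M-\alpha_j\Big)(\mathbf p^j-\mathbf P)\Big\|\le\delta:=\frac{C\omega(\varepsilon)}M .$$
If $\delta>\frac12\min_kP_k$, the theorem follows from $\nu_M\ge0$ and $d(\mathbf P)\le C$. Otherwise, the numbers $s_k=\log(P_k/\bar p_k)$ satisfy $\|\mathbf s\|_\infty\le\log2$ and $\|\mathbf s\|\le C\delta$.

By Lemma 2(b) and a diagonal argument, there are $q^{j,i}\in\Pi$ with $\mathbf p(q^{j,i})\to\mathbf p^j$ and $L(q^{j,i},\hat{\mathbf u})\to G(\hat{\mathbf u})$ as $i\to\infty$. Use $e^{\mathbf s^i}q^{j,i}$ on $m_j$ subcarriers, with $\mathbf s^i\to\mathbf s$ chosen so that the average power is exactly $\mathbf P$. By Lemma 1(c), the average rate is at least
$$G(\hat{\mathbf u})+\hat{\mathbf u}\cdot\mathbf P-C\|\mathbf s\|^2-o(1)\ge d(\mathbf P)-C\delta^2-o(1).\qquad\square$$

The same use of (F2) bounds every element of $-\partial G(\hat{\mathbf u})$. Hence any maximizer of $L(\cdot,\hat{\mathbf u})$ over $\Pi$ meets the budgets to within $C\omega(\varepsilon(\mathbf P))$.

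## 5. TIGHTNESS AND EXAMPLES

### 5.1 Matching Lower Bounds

We show that the exceptional set cannot be removed and that the logarithms are necessary. The example lets each subcarrier choose between two imperfect channel estimators. One has a limited dynamic range, and the other occasionally fails.

**THEOREM 4.** *Let $K=N=n=1$ and $\rho_{11}=w_1=1$, and let $\mathcal P$ contain $p^\circ(2)$ in its interior. There are scalable classes with arbitrarily small $\varepsilon=\max_{\mathcal P}\varepsilon(P)>0$, each having an open interval $I\subset\mathcal P$ of length at least $c\,\omega(\varepsilon)$ with the following property. For every $M$, the duality gap is positive at all but at most $M-1$ points of $I$, and it is at least $c\,(\omega(\varepsilon)/M)^2$ at some point of $I$.*

PROOF. Let $\lambda$ be large, and let $\kappa\in(0,1)$ be chosen below. Take $\Pi=\Pi_0\cup\Pi_1\cup\Pi_2$, where:

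- $\Pi_0$ consists of the constant policies;
- $\Pi_1$ consists of the policies that vanish outside a window $\theta\le|x|^2\le\lambda\theta$, for some $\theta>0$;
- $\Pi_2$ consists of the policies that vanish when $\arg x\in[0,2\pi\kappa)$.

This class is scalable, and $G=\max\{G_0,G_1,G_2\}$, where $G_j$ is the subproblem value for $\Pi_j$.

As a function of $z=|y|^2$, we have $\varphi(z)=\log z-1+1/z$ for $z\ge1$, and $\varphi(z)=0$ otherwise. For $u\in[1,3]$,
$$G_0(u)=0,\qquad G_1(u)=\sup_{s>0}\int_s^{\lambda s}\varphi(z)\,ue^{-uz}\,dz,\qquad G_2(u)=(1-\kappa)G^\circ(u).$$

*The optimal window.* The integral is nondecreasing in $s$ for $s\le1$. For $s>1$, its derivative has the sign of $-\psi$, where
$$\psi(s,u)=\log\frac{\varphi(s)}{\lambda\varphi(\lambda s)}+u(\lambda-1)s .$$
For large $\lambda$, we have $\varphi(\lambda)\ge1$. Since $0\le\varphi'(z)\le1/z$, it follows that $\partial_s\psi\ge\lambda-2$. Also, $\psi\to-\infty$ as $s\downarrow1$, and $\psi(1+\lambda^{-2},u)\ge\lambda-O(\log\lambda)>0$. So the maximizer is the unique root $s(u)\in(1,1+\lambda^{-2})$. It is smooth, and implicit differentiation gives $|s'(u)|\le2$.

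With $\theta=us(u)$, the envelope theorem gives
$$-G_1'(u)=\int_\theta^{\lambda\theta}\Big(\frac1u-\frac1r\Big)e^{-r}\,dr .$$
Differentiating again shows that $|G_1''|$ is bounded on $[1,3]$, uniformly in $\lambda$. Let $C_3\ge1$ bound both $|G_1''|$ and $|G_2''|$ there.

*The kink.* Let $D_1=G^\circ-G_1$, $s=s(2)$, and $T=\int_{\lambda s}^\infty2\varphi(z)e^{-2z}dz$. Then $T\ge\varphi(\lambda s)e^{-2\lambda s}\ge e^{-2\lambda-1}$. The equation $\psi(s,2)=0$ gives $\varphi(s)\le e^{2s}\lambda T$, and hence
$$\int_1^s2\varphi(z)e^{-2z}dz\le2\lambda^{-1}e^{2(s-1)}T\le T .$$
Thus $T\le D_1(2)\le2T$. By the envelope theorem again,
$$-D_1'(2)=\int_{z\notin[s,\lambda s]}\big(z-\tfrac12\big)\,2\varphi(z)e^{-2z}dz\ \ge\ \big(\lambda-\tfrac12\big)T .$$

Choose $\kappa=D_1(2)/G^\circ(2)$, so that $G_1(2)=G_2(2)=G(2)$. Put
$$p_1=-G_1'(2)=p^\circ(2)+D_1'(2),\qquad p_2=-G_2'(2)=(1-\kappa)p^\circ(2).$$
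As $\lambda\to\infty$, $\kappa$ tends to zero and both powers tend to $p^\circ(2)$. For large $\lambda$, the preceding bounds give $p_2-p_1\ge c\lambda\kappa$.

Silencing the full-CSI optimum on the arc that defines $\Pi_2$ shows that $\varepsilon\le\kappa\max_{\mathcal P}d^\circ$. By (7), $\varepsilon\ge D(2)>0$. Since $\kappa\ge ce^{-2\lambda}$, we get $\omega(\varepsilon)\le C\lambda\kappa$. So $I=(p_1,p_2)$ has the required length. It lies in $\mathcal P$ and has length at most one when $\lambda$ is large.

*The gap.* For $P\in I$, we have $-P\in\partial G(2)$, so $d(P)=G(2)+2P$. Consider a feasible allocation in which exactly $m$ subcarriers use policies from $\Pi_1$. Put $\bar p_m=(mp_1+(M-m)p_2)/M$. Since $G_0\le G_2$ on $[1,3]$, for every $|v|\le1$ the rate is at most
$$\frac mMG_1(2+v)+\frac{M-m}MG_2(2+v)+(2+v)P\le d(P)+v(P-\bar p_m)+\frac{C_3}2v^2 .$$
Taking $v=(\bar p_m-P)/C_3$, we obtain
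$$d(P)-\nu_M(P)\ge\frac1{2C_3}\min_{0\le m\le M}(P-\bar p_m)^2 .$$
The points $\bar p_m$ divide $I$ into $M$ equal parts, which proves both claims. □

Adding links that neither cause nor suffer interference, and that know their own channels, extends this example to every $K$.

### 5.2 Noisy Estimates and Finite-Rate Feedback

We now bound the rate loss for two common kinds of partial CSI. The constants do not depend on $\sigma$, $B$, or $M$. We do not claim that the resulting bounds are tight for these two classes.

**COROLLARY 1.** *(a) Suppose that transmitter $k$ observes only $\mathbf H+\sigma\mathbf Z_k$, where $0<\sigma\le1$ and the $\mathbf Z_k$ are independent standard complex Gaussian arrays. Then the gap is zero for all $M$ outside a subset of $\mathcal P$ of volume $C\omega(\sigma)$, and it is at most $C\omega(\sigma)^2/M^2$ throughout $\mathcal P$.*

*(b) With $B\ge1$ feedback bits per subcarrier, the same holds with $\omega(\sigma)$ replaced by $B\,4^{-B/(KN^2)}$.*

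PROOF. By (7) and Theorems 2 and 3, it suffices to show that $\max_{\mathcal U}D$ is at most $C\sigma$ in (a) and at most $C\,4^{-B/(KN^2)}$ in (b). We work in the coordinates of (6).

(a) We first claim that, for every unit ball $\mathbb B$ and every shift $\mathbf Z$,
$$\int_{\mathbb B}\|\nabla\varphi(\mathbf H+\mathbf Z)-\nabla\varphi(\mathbf H)\|\,d\mathbf H\le C\|\mathbf Z\|.\tag{13}$$
For $\|\mathbf Z\|\ge1$, this holds because $\nabla\varphi$ is bounded. For $\|\mathbf Z\|<1$, we may assume by mollification that $\varphi$ is smooth. By Lemma 3, its Hessian is bounded below, so $\|\nabla^2\varphi\|\le\operatorname{Tr}\nabla^2\varphi+C$. The divergence theorem and the bound on $\nabla\varphi$ show that $\|\nabla^2\varphi\|$ has integral at most $C$ over any ball of radius two. Integrating along the segment from $\mathbf H$ to $\mathbf H+\mathbf Z$ gives (13).

By the bilinear formula of Lemma 3, for almost every $\mathbf H$,
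$$\|q^\circ(\mathbf H+\mathbf Z)-q^\circ(\mathbf H)\|\le C\|\mathbf Z\|+C\|\mathbf H\|\,\|\nabla\varphi(\mathbf H+\mathbf Z)-\nabla\varphi(\mathbf H)\| .$$
Summing (13) over a lattice cover by unit balls, against the Gaussian density, gives
$$\mathbb E_{\mathbf u}\big[(1+\|\mathbf H\|^2)\,\|q^\circ(\mathbf H+\mathbf Z)-q^\circ(\mathbf H)\|\big]\le C\|\mathbf Z\|,\qquad\mathbf u\in\mathcal U .$$
Now take $q_k=q_k^\circ(\mathbf H+\sigma\mathbf Z_k)$. The function $\ell$ is Lipschitz in $\mathbf Q$ with constant $C(1+\|\mathbf H\|^2)$. Applying the last bound with $\mathbf Z=\sigma\mathbf Z_k$, averaging over $\mathbf Z_k$, and summing over $k$ gives $\mathbb E_{\mathbf u}\Delta_q\le C\sigma$.

(b) The Hermitian square roots $\mathbf V_k=q_k^\circ(\mathbf H)^{1/2}$ form a point in a bounded subset of $\mathbb R^{KN^2}$. Round it to a grid of at most $2^B$ points, with error at most $C2^{-B/(KN^2)}$.

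The smooth function $\mathbf V\mapsto\ell(\mathbf H,(\mathbf V_k^2)_k)$ has an unconstrained maximum at the unrounded point, so its gradient vanishes there. Its Hessian has norm at most $C(1+\|\mathbf H\|^2)$, by the derivative bound in the proof of Lemma 3. Rounding therefore loses at most $C(1+\|\mathbf H\|^2)4^{-B/(KN^2)}$. Clipping the resulting policy into $\mathcal Q$ does not increase the loss. Taking expectations completes the proof. □

## 6. RELATED WORK

The concave perturbation condition of [1] is closely related to the time-sharing property of Yu and Lui [3]. Luo and Zhang [4] used Lyapunov's theorem to prove a zero gap for continuous spectra. Ribeiro and Giannakis [2] did so for nonatomic fading, and Kalogerias and Pougkakiotis [9] extended the approach to risk constraints. These results require that policies can be spliced along sets of states. The equality $\nu_M^\circ=d^\circ$ in Theorem 1 is a case of this theory. The analyticity and curvature statements are the additions needed here.

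For finitely many subcarriers, Luo and Zhang [5] obtained a gap of $O(1/\sqrt M)$. Shapley–Folkman arguments, due to Aubin and Ekeland [6] and refined by Bi and Tang [7], give $O(1/M)$. Dey and Xu [8] showed that smoothness of the blocks gives faster decay. The last step of Theorem 3, which spreads a rounding error over all subcarriers, is in the spirit of their work. These bounds give neither an exactly zero gap nor a dependence on the rate loss.

The closest work on restricted policy classes concerns learning. Eisen *et al.* [10] bounded the distance between the restricted dual value and the unrestricted optimum, which is the analogue of (4). Chamon *et al.* [11] bounded the gap of the restricted problem linearly in an approximation error. For strongly convex functional problems, Elenter *et al.* [12] bounded the constraint violation of Lagrangian optimizers by the square root of that error. Those results apply to more general losses and distributions. Ours use Rayleigh fading and scalability to obtain a nearly linear constraint violation, a nearly quadratic gap, and exact duality outside a small set.

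Under information constraints, Miretti *et al.* [13] proved duality results for precoding problems that admit a convex reformulation. He and Dey [14] designed locally optimal power codebooks for quantized feedback.

Differentiating an expectation through its density is the likelihood-ratio method [18]. Absorbing a parameter into the law of the disorder, in order to control a kink, is also an idea in the work of Aizenman and Wehr [19] on phase transitions.

## 7. CONCLUSION

In this paper, we extended the zero duality gap theorem for MC-MIMO networks to transmitters that do not share the channel state. For Rayleigh fading, average power constraints, and any scalable class with rate loss at most $\varepsilon$ on a fixed box of budgets, the gap is zero for every $M$ outside a set of volume $O(\omega(\varepsilon))$. It is $O(\omega(\varepsilon)^2/M^2)$ throughout the box, and both orders are optimal over scalable classes. The constants depend on the network, and the subcarrier subproblems remain non-convex. Determining how the constants grow with the number of links is left open.
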